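# Minkowski Centers of Polytopic Projections: A Square-Root Guarantee and Matching Hardness

Claude

*Autonomous unpublished manuscript*

A Minkowski center of a convex set is a point about which the set is as symmetric as possible. Linear optimization finds one for a polytope given by its facets or its vertices. We determine how well it can be approximated when an $n$-dimensional polytope $\mathcal C$ is given as the projection of a rational polyhedron. First, we give a deterministic polynomial-time algorithm that returns a point of symmetry at least $\sqrt{\mathrm{sym}(\mathcal C)/(n+2)}$, together with an ellipsoidal rounding of $\mathcal C$ of factor at most $\sqrt{(n+2)/\mathrm{sym}(\mathcal C)}$. Second, we prove that, unless NP = RP, no polynomial-time algorithm improves this symmetry guarantee by a factor $n^\varepsilon$, for any fixed $\varepsilon>0$. It is also NP-hard to distinguish a centrally symmetric projection from one of symmetry at most $n^{-1/2+\varepsilon}$. Finally, we derive a worst-case guarantee for the approximation by linear decision rules.

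*Key words:* Minkowski center; Extended formulations; Ellipsoidal rounding; Hardness of approximation; Robust optimization

## 1. Introduction

Many algorithms for sampling and optimization need a central point of a convex set. The Minkowski center is a natural choice, because it is affinely invariant and does not depend on how the set is described. The cost of computing it does depend on the description. Feasible regions are often modeled with auxiliary variables, so that the set of interest is a projection of a polyhedron and may have exponentially many facets and vertices.

For such sets, den Hertog et al. (2024) express the Minkowski center as the solution of an adjustable robust optimization problem. They bound the symmetry measure from below with linear decision rules and from above with a finite set of scenarios, and they evaluate both bounds numerically. Their work leaves two questions open. What can a tractable method guarantee? And how much is lost to the difficulty of the problem itself?

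The classical benchmark is $1/n$. Every convex body in $\mathbb R^n$ has a point of at least this symmetry (John 1948), while the optimum may be as large as 1. We show that, for projections of polyhedra, the symmetry achievable in polynomial time is the *geometric mean* of $1/n$ and the optimum. This holds up to a factor $n^\varepsilon$, assuming NP ≠ RP.

### 1.1. Contributions and structure

Our main contribution is the pair formed by Theorems 1 and 2. The paper is organized as follows.

- Section 2 states the problem. It also shows that polynomially many calls to a separation oracle cannot guarantee a symmetry above $O(\log n/n)$, even when the optimum is at least $1/3$.
- In Section 3, we extract at most $m+1$ scenarios from a lifted description with $m$ inequalities. One linear optimization problem over these scenarios yields a number $\lambda$ and a point $c$ with
$$\sqrt{\lambda/(n+2)}\le \mathrm{sym}(c,\mathcal C)\le \mathrm{sym}(\mathcal C)\le\lambda\le 1.$$
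It also yields an ellipsoidal rounding centered at $c$ (Theorem 1). The guarantee depends neither on $m$ nor on the number of auxiliary variables.
- In Section 4, we prove that this guarantee is optimal up to a factor $n^\varepsilon$ at every scale $\mathrm{sym}(\mathcal C)\approx n^{-\gamma}$, for rational $\gamma\in[0,1)$ (Theorem 2). The result assumes P ≠ NP for estimating the symmetry measure, and NP ≠ RP for finding the point.
- In Section 5, we show that linear decision rules always achieve a symmetry of order at least $\mathrm{sym}(\mathcal C)^{1/4}n^{-3/4}$.

### 1.2. Notations

We write $[n]=\{1,\dots,n\}$. The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and they apply entrywise to matrices. For a matrix, $A\ge0$ means entrywise non-negativity and $A\succeq0$ means positive semidefiniteness. Homogenized vectors such as $(1,x)$ are indexed from 0, and $e_j$ denotes a unit vector. The segment between $x$ and $y$ is $[x,y]$. Running times refer to the Turing model.

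### 1.3. Literature review

Belloni and Freund (2008) compute Minkowski centers of polytopes given by inequalities or by points; see also Brandenberg and König (2015). The case of projections was taken up by den Hertog et al. (2024, Section 4), whose scenario bound follows Hadjiyiannis et al. (2011). Linear decision rules have also been used to inscribe ellipsoids in projections (Zhen and den Hertog 2018), and related linear encodings certify containment between projections (Sadraddini and Tedrake 2019). To the best of our knowledge, no approximation factor $n^{1-\Omega(1)}$ and no polynomial-factor hardness were known for Minkowski centers of projections.

The work closest to our algorithm is Xiong and Freund (2026). They prove a conjecture of Belloni and Freund: every convex body has an ellipsoidal rounding of factor $\sqrt{n/\mathrm{sym}(\mathcal C)}$. They also show that this factor is tight up to $\sqrt{2/3}$ for every dimension and symmetry. A non-concentric version is due to Brandenberg et al. (2026). The algorithms of Xiong and Freund take a list of facets or points and start from an exact Minkowski center. For projections, Theorem 2 rules out even approximating that center well. Theorem 1 nevertheless attains their factor, with $n+2$ in place of $n$. Our formula for the center is theirs, applied to a relaxed design and to the solution of a scenario problem.

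General convex bodies are harder. For containment in the oracle model, the optimal factor is of order $n/\log n$ (Eisenbrand et al. 2026). The same order limits approximation about the centroid by polytopes with polynomially many vertices (Huang and Rudelson 2026).

Our algorithm combines $D$-optimal design (Kiefer and Wolfowitz 1960) with products of constraints (Sherali and Adams 1990, Lovász and Schrijver 1991). It uses the lifted description through dual multipliers, as in Yannakakis (1991).

Our reduction passes through a gap for a convex quadratic function over a polytope, a problem whose inapproximability is studied by Brieden (2002); see also Bellare and Rogaway (1995). It uses tree hashing (Wegman and Carter 1981) with a prefix structure similar to tree codes (Schulman 1996). Tables indexed by an evaluation point and a value, and split according to the clauses, appear in recent reductions for lattice problems that go back to work by OpenAI; see, e.g., Hair and Sahai (2026, Section 4.2).

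## 2. Symmetry measure of a projection

We consider a polyhedron with $m$ inequalities and its projection,
$$\mathcal P=\{(x,z)\in\mathbb R^{n}\times\mathbb R^{n_z}: C_xx+C_zz\le d\},\qquad \mathcal C=\{x:\exists z,\ (x,z)\in\mathcal P\}.$$
An equality counts as two inequalities.

**Assumption 1.** *The data are rational, $\mathcal P$ is bounded, and $\mathcal C$ has non-empty interior in $\mathbb R^n$, with $n\ge1$.*

Any rational description of a polytope $\mathcal C$ of positive dimension can be brought to this form in polynomial time. It suffices to take coordinates in the affine hull of $\mathcal C$, and to intersect $\mathcal P$ with a box of polynomial encoding length that contains a lift of every vertex of $\mathcal C$ (Grötschel et al. 1988).

For a convex body $\mathcal C$ and $c\in\mathcal C$, let
$$\mathrm{sym}(c,\mathcal C)=\max\{\lambda\ge0: c+\lambda(c-y)\in\mathcal C,\ \forall y\in\mathcal C\},\qquad \mathrm{sym}(\mathcal C)=\max_{c\in\mathcal C}\mathrm{sym}(c,\mathcal C).$$
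The maximizers are the Minkowski centers. We also use
$$\sigma(c,\mathcal C)=1+\frac1{\mathrm{sym}(c,\mathcal C)},\qquad \sigma(\mathcal C)=1+\frac1{\mathrm{sym}(\mathcal C)}\in[2,n+1].$$
Let $\mathcal L(\mathcal C)$ be the cone of affine functions that are non-negative on $\mathcal C$.

**Lemma 1.** *(a) $\sigma(c,\mathcal C)$ is the smallest $\sigma$ such that $\ell(y)\le\sigma\ell(c)$ for all $y\in\mathcal C$ and $\ell\in\mathcal L(\mathcal C)$. (b) If $\mathcal G=-\mathcal G$ and $c+\mathcal G\subseteq\mathcal C\subseteq c+\rho\,\mathcal G$, then $\mathrm{sym}(c,\mathcal C)\ge1/\rho$.*

*Proof* (a) By separation, $c+\lambda(c-y)\in\mathcal C$ if and only if $\lambda\ell(y)\le(1+\lambda)\ell(c)$ for all $\ell\in\mathcal L(\mathcal C)$. (b) For every $y\in\mathcal C$, we have $(c-y)/\rho\in\mathcal G$. □

The next result shows that an algorithm has to use the description of $\mathcal C$ in order to improve substantially on $1/n$. Its proof is a standard hidden-direction argument (Brieden et al. 2001, Eisenbrand et al. 2026) and is given in Appendix A.1.

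**Proposition 1.** *Consider a randomized algorithm that makes at most $T$ calls to a separation oracle and returns a point $c$. Let $n\ge8\ln(8T+8)$. There are a convex body $\mathcal C\subseteq\mathbb R^n$ with $\mathrm{sym}(\mathcal C)\ge1/3$, lying between the balls of radii $n^{-1/2}$ and $n^{1/2}$ about the origin, and an oracle for $\mathcal C$, such that with probability at least $3/4$,*
$$c\notin\mathcal C\quad\text{or}\quad\sigma(c,\mathcal C)\ge \frac{n}{4\ln(8T+8)}.$$

## 3. Tractable approximation with a square-root guarantee

Write $\xi=(1,x,z)$. Let $S$ be the matrix with rows $s_0^\top,\dots,s_m^\top$, where $s_0=e_0$ and the other rows are those of $[\,d,\,-C_x,\,-C_z\,]$. Let $\Pi$ be the coordinate projection $\xi\mapsto(1,x)$. We use two facts.

- **(F1)** Since $\mathcal P$ is non-empty and bounded, every vector $\eta$ with $S\eta\ge0$ has the form $p\,(1,y,z)$, with $p\ge0$ and $(y,z)\in\mathcal P$.
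- **(F2)** By Farkas' lemma, every affine function that is non-negative on $\mathcal P$ has the form $\xi\mapsto\mu^\top S\xi$, with $\mu\ge0$.

### 3.1. A relaxed design problem

The matrices $\xi\xi^\top$, for $(x,z)\in\mathcal P$, all belong to the polyhedron
$$\mathcal R=\{Y=Y^\top:\ Y_{00}=1,\ SYS^\top\ge0\}.$$
For $Y\in\mathcal R$, define $\Sigma$, $\bar x$, and $\Gamma$ by
$$\Sigma=\Sigma(Y)=\Pi Y\Pi^\top=\begin{pmatrix}1&\bar x^\top\\ \bar x&\Gamma+\bar x\bar x^\top\end{pmatrix}.$$
We treat $\bar x$ and $\Gamma$ as a mean and a covariance, although $Y$ need not come from a probability distribution. Consider the convex problem
$$\max_{Y\in\mathcal R}\ \log\det\Sigma(Y)\quad\text{s.t.}\quad\Sigma(Y)\succeq0. \tag{1}$$

**Lemma 2.** *Under Assumption 1, solving (1) approximately yields, in polynomial time, a rational $Y\in\mathcal R$ with $\Gamma\succ0$ and*
$$(x-\bar x)^\top\Gamma^{-1}(x-\bar x)\le n+1,\qquad\forall x\in\mathcal C. \tag{2}$$

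This is the usual optimality condition for $D$-optimal design. It survives the relaxation because $\mathcal R$ contains every $\xi\xi^\top$. The details are in Appendix A.2.

### 3.2. Scenarios

Inequality (2) gives an ellipsoid that contains $\mathcal C$. The relaxation could have made this ellipsoid much too large. We now control its size with one scenario per constraint.

For $Y\in\mathcal R$ and each $i$, we have $S(Ys_i)\ge0$. By (F1),
$$Ys_i=p_i\,(1,y_i,z_i),\qquad p_i\ge0,\quad(y_i,z_i)\in\mathcal P. \tag{3}$$
Let $I=\{i:p_i>0\}$. We call the points $y_i\in\mathcal C$, $i\in I$, the *scenarios* of $Y$. Note that $0\in I$ and $y_0=\bar x$.

**Lemma 3.** *For every $Y\in\mathcal R$ and every $\ell\in\mathcal L(\mathcal C)$ with gradient $g$,*
$$g^\top\Gamma g\le\ell(\bar x)\Big(\max_{i\in I}\ell(y_i)-\ell(\bar x)\Big). \tag{4}$$

*Proof* Let $\hat\ell\in\mathbb R^{n+1}$ be the coefficient vector of $\ell$. By (F2), $\Pi^\top\hat\ell=\sum_i\mu_is_i$ for some $\mu\ge0$. Using (3),
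$$\ell(\bar x)=e_0^\top Y\Pi^\top\hat\ell=\sum_{i\in I}\mu_ip_i,\qquad 
g^\top\Gamma g+\ell(\bar x)^2=\hat\ell^\top\Pi Y\Pi^\top\hat\ell=\sum_{i\in I}\mu_ip_i\,\ell(y_i).$$
The last sum is at most $\ell(\bar x)\max_{i\in I}\ell(y_i)$. □

For a true distribution, and with the maximum taken over all of $\mathcal C$, (4) is the variance bound of Bhatia and Davis (2000). Lemma 3 shows that at most $m+1$ explicit points suffice, simultaneously for all $\ell$.

**Remark 1.** The scenarios need not approximate $\mathcal C$ well. For the cube $[-1,1]^n$ with its usual description, the solution of (1) is the identity matrix, and the scenarios are $0$ and $\pm e_1,\dots,\pm e_n$. Their convex hull has to be dilated by a factor $n$ to cover the cube.

### 3.3. Final formulation and algorithm

We use these points in the scenario problem of den Hertog et al. (2024), with the additional bound $\lambda\le1$:
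$$\max_{w,\ 0\le\lambda\le1}\ \lambda\quad\text{s.t.}\quad w\in(1+\lambda)\,\mathcal C,\qquad w-\lambda y_i\in\mathcal C,\quad\forall i\in I. \tag{5}$$
With one copy of $z$ for each membership constraint, (5) is a linear optimization problem of polynomial size.

> **Algorithm 1: Approximate Minkowski center of a projection**
>
> **Input:** $C_x,C_z,d$ satisfying Assumption 1.
>
> **Output:** A bound $\lambda$, a point $c$, and an ellipsoid $\mathcal E$.
>
> 1. Compute $Y$, $\bar x$, and $\Gamma$ as in Lemma 2.
> 2. Read the scenarios from (3).
> 3. Compute an optimal solution $(w,\lambda)$ of (5).
> 4. Set $c=\tfrac12\big(w+(1-\lambda)\bar x\big)$ and $M=\lambda\Gamma+(c-\bar x)(c-\bar x)^\top$.
> 5. Set $\mathcal E=\{x:x^\top M^{-1}x\le1\}$.

**Theorem 1.** *Under Assumption 1, Algorithm 1 runs in deterministic polynomial time. Its output satisfies $\mathrm{sym}(\mathcal C)\le\lambda\le1$ and*
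$$c+\mathcal E\ \subseteq\ \mathcal C\ \subseteq\ c+\sqrt{\frac{n+2}{\lambda}}\;\mathcal E. \tag{6}$$
*In particular,*
$$\mathrm{sym}(c,\mathcal C)\ \ge\ \sqrt{\frac{\lambda}{n+2}}\ \ge\ \sqrt{\frac{\mathrm{sym}(\mathcal C)}{n+2}}.$$

*Proof* The running time follows from Lemma 2, since the remaining steps are linear optimization and rational arithmetic. If $c^\star$ is a Minkowski center and $\lambda^\star=\mathrm{sym}(\mathcal C)$, then $((1+\lambda^\star)c^\star,\lambda^\star)$ is feasible for (5). Hence $\lambda\ge\mathrm{sym}(\mathcal C)>0$ and $M\succ0$. The point $c$ is a convex combination of $w/(1+\lambda)$ and $\bar x$, so it lies in $\mathcal C$.

We first prove the left inclusion. Fix $\ell\in\mathcal L(\mathcal C)$ with gradient $g$, and put $a=\ell(\bar x)\ge0$. The scenario constraints in (5) give
$$\lambda\,\ell(y_i)\le(1+\lambda)\,\ell\Big(\frac{w}{1+\lambda}\Big)=2\ell(c)-(1-\lambda)a,\qquad\forall i\in I.$$
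By Lemma 3,
$$\lambda\,g^\top\Gamma g\le a\,\big(2\ell(c)-a\big)=\ell(c)^2-\big(g^\top(c-\bar x)\big)^2.$$
Thus $g^\top Mg\le\ell(c)^2$. The minimum of $\ell$ on $c+\mathcal E$ is $\ell(c)-\sqrt{g^\top Mg}$, which is therefore non-negative. Since $\ell$ is arbitrary, $c+\mathcal E\subseteq\mathcal C$.

For the right inclusion, take $x\in\mathcal C$ and $g\in\mathbb R^n$. By (2) and the Cauchy–Schwarz inequality,
$$g^\top(x-c)\le\sqrt{\frac{n+1}{\lambda}}\sqrt{\lambda\,g^\top\Gamma g}+|g^\top(\bar x-c)|\le\sqrt{\frac{n+1}{\lambda}+1}\ \sqrt{g^\top Mg}.$$
As $\lambda\le1$, this proves (6). The bound on the symmetry follows from Lemma 1(b). □

Both the point $c$ and the bound $\lambda$ are therefore within a factor $\sqrt{n+2}$ of optimal. The rounding factor in (6) is at most $n+1$ for every projection. It equals $\sqrt{n+2}$ when $\mathcal C$ is centrally symmetric, however asymmetric $\mathcal P$ may be.

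## 4. Tightness

On sets with symmetry of order $n^{-\gamma}$, Algorithm 1 achieves a symmetry of order at least $n^{-(1+\gamma)/2}$. We now show that this exponent cannot be improved.

**Theorem 2.** *Fix a rational $\gamma\in[0,1)$ and $0<\varepsilon<(1-\gamma)/2$. Consider projections $\mathcal C$ that satisfy Assumption 1 and have sufficiently large dimension $n$.*

*(a) It is NP-hard to distinguish $\mathrm{sym}(\mathcal C)\ge n^{-\gamma}/10$ from $\mathrm{sym}(\mathcal C)\le n^{-(1+\gamma)/2+\varepsilon}$. For $\gamma=0$, the first case can be replaced by $\mathrm{sym}(\mathcal C)=1$.*

*(b) Suppose that a randomized polynomial-time algorithm, given any $\mathcal C$ with $\mathrm{sym}(\mathcal C)\ge n^{-\gamma}/10$, returns with probability at least $2/3$ a point $c$ with $\mathrm{sym}(c,\mathcal C)\ge n^{-(1+\gamma)/2+\varepsilon}$. Then NP = RP.*

*Both statements hold for descriptions of size polynomial in $n$.*

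Part (b) needs its own argument, because the symmetry at a returned point is itself hard to evaluate.

### 4.1. A polytope of stochastic matrices

A matrix is *stochastic* if it is non-negative and each row sums to 1. A stochastic $Q\times Q$ matrix with 0/1 entries has squared norm $Q$. The following construction is proved in Appendix B.

**Proposition 2.** *Fix an integer $r\ge2$. From a 3-CNF formula $\varphi$ with $N$ variables, one can construct in polynomial time integers $Q\ge N$ and $\Delta=2Q^{5/r}$, and a lifted description of a non-empty polytope $\mathcal K$ of stochastic $Q\times Q$ matrices. The description has size polynomial in $Q$, and:*

*(i) if $\varphi$ is satisfiable, then $\mathcal K$ contains a 0/1 matrix $x^\star$;*

*(ii) if $\varphi$ is unsatisfiable, then $\|x\|^2\le\Delta$ for all $x\in\mathcal K$;*

*(iii) if $\varphi$ has exactly one satisfying assignment, then $x^\star$ can be chosen so that every $x\in\mathcal K$ is within distance $\sqrt\Delta$ of $[0,x^\star]$.*

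### 4.2. From stochastic matrices to symmetry

Let $\mathcal H$ be the space of $Q\times Q$ matrices with zero row sums, which has dimension $Q^2-Q$. The orthogonal projection $\tilde x$ of a stochastic matrix $x$ onto $\mathcal H$ is obtained by subtracting $1/Q$ from every entry. For stochastic $x$ and $x'$,
$$\langle\tilde x,\tilde x'\rangle=\langle x,x'\rangle-1\in[-1,\,Q-1]. \tag{7}$$

We consider two choices of a polytope $\mathcal J\subseteq\mathcal H$. The *plain* choice is $\{\tilde x:x\in\mathcal K\}$. The *shifted* choice is the convex hull of the $Q$ cyclic column shifts of that set. In both cases, define
$$\mathcal B=\{x\in\mathcal H:\ \|x\|_\infty\le\Delta,\ \ |\langle x,y\rangle|\le\Delta,\ \forall y\in\mathcal J\},\qquad\mathcal C_0=\mathrm{conv}(\mathcal B\cup\mathcal J).$$
The set $\mathcal B$ is symmetric about the origin and full-dimensional in $\mathcal H$. Linear optimization duality and disjunctive formulations (Balas 1998) give lifted descriptions of $\mathcal J$, $\mathcal B$, and $\mathcal C_0$ in polynomial time.

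**Lemma 4.** *(a) If $\varphi$ is unsatisfiable, then $\mathcal C_0=\mathcal B$ for both choices.*

*(b) If $\varphi$ is satisfiable, then $\sigma(\mathcal C_0)\ge Q/\Delta$ for the shifted choice.*

*(c) If $\varphi$ has exactly one satisfying assignment, then for the plain choice $\sigma(\mathcal C_0)\le5$, while $\sigma(c,\mathcal C_0)\ge Q/(2\Delta)$ for every $c\in\mathcal B$.*

*Proof* (a) Projection, column shifts, and convex combinations preserve the bound $\|y\|^2\le\Delta$. The Cauchy–Schwarz inequality then gives $\mathcal J\subseteq\mathcal B$.

For the other two parts, note that by (7) the function $\ell_y=\Delta+\langle y,\cdot\rangle$ belongs to $\mathcal L(\mathcal C_0)$ for every $y\in\mathcal J$. If $y$ is the projection of a 0/1 stochastic matrix, then $\ell_y(y)=\Delta+Q-1\ge Q$.

(b) The $Q$ shifts of $\tilde x^\star$ sum to zero. For any $c\in\mathcal C_0$, one of these shifts $y$ therefore satisfies $\ell_y(c)\le\Delta$. Lemma 1(a) gives $\sigma(c,\mathcal C_0)\ge Q/\Delta$.

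(c) Put $y^\star=\tilde x^\star$. Every $c\in\mathcal B$ has $\ell_{y^\star}(c)\le2\Delta$, which proves the second claim.

For the first claim, decompose each $y\in\mathcal J$ as $y=\theta y^\star+y^\perp$, with $y^\perp$ orthogonal to $y^\star$. By (7), $-1/(Q-1)\le\theta\le1$. By Proposition 2(iii), $\|y^\perp\|^2\le\Delta$. For any $y'\in\mathcal J$,
$$|\langle y^\perp,y'\rangle|=|\langle y^\perp,y'^\perp\rangle|\le\Delta,$$
so $y^\perp\in\mathcal B$. By (7), $\pm y^\star/(Q-1)\in\mathcal B$ as well. Hence
$$\tfrac12\big([0,y^\star]+\mathcal B\big)\subseteq\mathcal C_0\subseteq[0,y^\star]+2\mathcal B.$$
With $\mathcal G=\tfrac14[-y^\star,y^\star]+\tfrac12\mathcal B$, this implies $\tfrac14y^\star+\mathcal G\subseteq\mathcal C_0\subseteq\tfrac14y^\star+4\mathcal G$. By Lemma 1(b), $\mathrm{sym}(\mathcal C_0)\ge1/4$. □

### 4.3. Extension to every scale of symmetry

To lower the symmetry in a controlled way, we take the join of $\kappa$ copies of $\mathcal C_0$:
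$$\mathcal C=\Big\{(t_j,\,t_jx_j)_{j\in[\kappa]}:\ t\ge0,\ \textstyle\sum_jt_j=1,\ x_j\in\mathcal C_0\Big\}.$$
It has dimension $n=\kappa(Q^2-Q+1)-1$. Homogenizing $\kappa$ copies of the description of $\mathcal C_0$ gives a lifted description of $\mathcal C$.

**Lemma 5.** *For $c=(t_j,t_jc_j)_j\in\mathcal C$, we have $\sigma(c,\mathcal C)=\max_j\sigma(c_j,\mathcal C_0)/t_j$, with value $+\infty$ if some $t_j=0$. Consequently, $\sigma(\mathcal C)=\kappa\,\sigma(\mathcal C_0)$, and $\min_j\sigma(c_j,\mathcal C_0)\le\sigma(c,\mathcal C)/\kappa$.*

*Proof* The functions in $\mathcal L(\mathcal C)$ are exactly the sums $\sum_jt_j\ell_j(x_j)$ with $\ell_j\in\mathcal L(\mathcal C_0)$. The inequality in Lemma 1(a) is additive in $\ell$, so it suffices to test it on a single summand. That summand has maximum $\max_{\mathcal C_0}\ell_j$ on $\mathcal C$ and value $t_j\ell_j(c_j)$ at $c$. This gives the formula. The consequences follow because some $t_j$ is at most $1/\kappa$, and equal weights are feasible. □

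*Proof of Theorem 2* Choose an integer $r\ge3/\varepsilon$ and set $\kappa=\lfloor Q^{2\gamma/(1-\gamma)}\rfloor$. The construction takes polynomial time, and its size is polynomial in $n$. From $\kappa Q^2/2\le n\le\kappa Q^2$, we get
$$n^\gamma/2\le\kappa\le2n^\gamma,\qquad\kappa Q\ge\sqrt{\kappa n},\qquad\Delta=O\big(n^{5/(2r)}\big).$$
We may assume that $N$ is large, by adding variables that are fixed by unit clauses. Since $5/(2r)<\varepsilon$, we then have
$$\frac{\kappa Q}{2\Delta}>1+n^{(1+\gamma)/2-\varepsilon}. \tag{8}$$

(a) Use the shifted choice. If $\varphi$ is unsatisfiable, Lemmas 4 and 5 give $\mathrm{sym}(\mathcal C)=1/(2\kappa-1)\ge n^{-\gamma}/4$. This value equals 1 when $\gamma=0$. If $\varphi$ is satisfiable, they give $\sigma(\mathcal C)\ge\kappa Q/\Delta$, and (8) yields the claimed upper bound on $\mathrm{sym}(\mathcal C)$.

(b) Use the plain choice and run the algorithm on $\mathcal C$, stopping at its polynomial time bound. Accept if it returns a point $(t_j,t_jc_j)_j\in\mathcal C$ with $t_j>0$ and $c_j\notin\mathcal B$ for some $j$. This test only requires linear optimization.

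If $\varphi$ is unsatisfiable, then $\mathcal C_0=\mathcal B$ and we never accept. If $\varphi$ has exactly one satisfying assignment, then $\sigma(\mathcal C)\le5\kappa\le10n^\gamma$, so the guarantee of the algorithm applies. When it succeeds, (8) and Lemma 5 give an index $j$ with $\sigma(c_j,\mathcal C_0)<Q/(2\Delta)$. By Lemma 4(c), $c_j\notin\mathcal B$, and we accept.

We have obtained a polynomial-time test, with one-sided error, that separates uniquely satisfiable from unsatisfiable 3-CNF formulas. Every Boolean formula can be converted to a 3-CNF formula with the same number of solutions. By Valiant and Vazirani (1986), such a test implies NP = RP. □

## 5. A guarantee for linear decision rules

We return to the approximation proposed by den Hertog et al. (2024). Its value $\lambda_{LDR}$ is the largest $\lambda$ for which there are a vector $w$ and an affine map $\zeta$ with
$$(w-\lambda y,\ \zeta(y,z))\in\mathcal P,\qquad\forall(y,z)\in\mathcal P. \tag{9}$$
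The point $w/(1+\lambda)$ then lies in $\mathcal C$ by convexity and has symmetry at least $\lambda$. They observe that $\lambda_{LDR}\ge\mathrm{sym}(\mathcal P)>0$, a bound that can deteriorate as auxiliary variables are added. The following bound involves $\mathcal C$ only.

**Proposition 3.** *Under Assumption 1,* $\ 1+1/\lambda_{LDR}\le(n+1)^{3/4}\,\sigma(\mathcal C)^{1/4}$.

In particular, $\lambda_{LDR}\ge1/n$. Linear decision rules are therefore exact whenever $\mathcal C$ is a simplex, whatever its lifted description.

*Proof* Split $S=[S_x,S_z]$, where $S_x$ has $n+1$ columns. Divide the homogenized form of (9) by $\lambda$ and put $u=(1+1/\lambda,\ w/\lambda)$. By (F1) and (F2),
$$1+\frac1{\lambda_{LDR}}=\min_{u,\,F,\,H\ge0}\ u_0\quad\text{s.t.}\quad S_x(ue_0^\top-\Pi)+S_zF=HS.$$
Here every feasible solution has $u_0>1$, since otherwise (F1) would force $u=(1,y)$ for all $y\in\mathcal C$. By linear optimization duality, the optimal value equals $\mathrm{tr}\,Z$, where $Z=SW$ for some matrix $W$ with
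$$SW\ge0,\qquad WS_z=0,\qquad e_0^\top WS=e_0^\top.$$

By (F1), column $j$ of $W$ has the form $q_j(1,y_j,z_j)$, with $q_j\ge0$ and $y_j\in\mathcal C$. Row $i$ of $ZS$ is a non-negative combination of the rows of $S$, and its $z$-part vanishes. It therefore defines a function $\ell_i\in\mathcal L(\mathcal C)$.

Let $c^\star$ be a Minkowski center with homogenized lift $\xi^\star$. Put $p_i=\ell_i(c^\star)$ and $\sigma=\sigma(\mathcal C)$. By Lemma 1(a),
$$0\le(Z^2)_{ij}=q_j\,\ell_i(y_j)\le\sigma\,p_iq_j. \tag{10}$$
Since $q^\top=e_0^\top W$ and $p=ZS\xi^\star$, we also have $q^\top Z=q^\top$ and $q^\top p=1$.

If $p_iq_i=0$, then row $i$ or column $i$ of $Z^2$ vanishes. Deleting all such indices does not change the non-zero eigenvalues of $Z^2$. Conjugate the remaining matrix by $\mathrm{diag}(\sqrt{q_i/p_i})$. By (10), the squared Frobenius norm of the result is
$$\sum_{i,j}(Z^2)_{ij}^2\,\frac{q_ip_j}{p_iq_j}\le\sigma\,q^\top Z^2p=\sigma.$$
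By Schur's inequality, the eigenvalues $\omega$ of $Z$ satisfy $\sum|\omega|^4\le\sigma$. The non-zero ones are those of $WS$, which has rank at most $n+1$. Hölder's inequality gives $\mathrm{tr}\,Z\le(n+1)^{3/4}\sigma^{1/4}$. □

## 6. Conclusion

For polytopes given as projections of rational polyhedra, one log-determinant problem and one linear problem produce a point of symmetry at least $\sqrt{\mathrm{sym}(\mathcal C)/(n+2)}$. They also produce an upper bound on the optimum and an ellipsoidal rounding. Unless NP = RP, no polynomial-time method improves the symmetry guarantee by a fixed power of $n$. Our results concern the worst case, and we have not evaluated Algorithm 1 numerically. We do not know whether the exponent $3/4$ in Proposition 3 is tight, or whether Theorem 1 extends to projections of spectrahedra.

## Appendix A: Oracle bound and design problem: Omitted proofs

### A.1. Proof of Proposition 1

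*Proof* Let $R^2=n/(2\ln(8T+8))\ge4$, and let $\mathbb B$ be the unit ball. For a unit vector $v$, define
$$\mathcal C_v=\mathrm{conv}(\mathbb B\cup\{Rv\})\cap\{x:\langle x,v\rangle\ge-1/R\}.$$
This body lies between $\mathbb B/R$ and $R\,\mathbb B$. With $\mathcal G=\tfrac12(\mathbb B\cap v^\perp)+\tfrac R4[-v,v]$, we have $\tfrac R4v+\mathcal G\subseteq\mathcal C_v\subseteq\tfrac R4v+3\mathcal G$. Hence $\mathrm{sym}(\mathcal C_v)\ge1/3$.

The oracle for $\mathbb B$ separates a point $x\notin\mathbb B$ by the inequality $\langle x/\|x\|,\cdot\rangle\le1$. Let the oracle for $\mathcal C_v$ copy the answer of the oracle for $\mathbb B$ whenever that answer is valid for $\mathcal C_v$. This is the case whenever $|\langle x,v\rangle|\le\|x\|/R$.

Run the algorithm on $\mathbb B$, and draw $v$ independently and uniformly. For a fixed $x$, the last inequality fails with probability at most $2e^{-n/(2R^2)}=1/(4T+4)$ (Ball 1997, Lemma 2.2). With probability at least $3/4$, it thus holds for all queries and for the output $c$. On this event, the run on $\mathcal C_v$ is identical, and either $c\notin\mathcal C_v$ or $\langle c,v\rangle\le1/R$. In the latter case, Lemma 1(a) with $\ell=1/R+\langle\cdot,v\rangle$ and $y=Rv$ gives $\sigma(c,\mathcal C_v)\ge R^2/2$. Averaging over $v$ yields a fixed body with the stated property. □

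### A.2. Proof of Lemma 2

*Proof* Let $\mathcal R_+=\{Y\in\mathcal R:\Sigma(Y)\succeq0\}$. If $R$ bounds the coordinates of $\mathcal P$, then by (F2) the vectors $Re_0\pm e_j$ are non-negative combinations of the $s_i$. It follows that $|Y_{0j}|\le R$ and $|Y_{jk}|\le R^2$ on $\mathcal R$, for $j,k\ge1$. Thus $\mathcal R_+$ is compact.

The function $f(Y)=\det\Sigma(Y)^{1/(n+1)}$ is concave and non-negative on $\mathcal R_+$. It is positive at the average $Y_1$ of $n+1$ matrices $\xi\xi^\top$ with affinely independent $x$-parts. Let $f^\star>0$ be its maximum, and set $\tau=1/(8n(n+1)^2)$.

We first show that any $Y\in\mathcal R_+$ with $f(Y)\ge(1-\tau)f^\star$ satisfies (2). Let $x\in\mathcal C$ have homogenized lift $\xi$, and put $\hat x=(1,x)$. Suppose that
$$h:=\hat x^\top\Sigma^{-1}\hat x=1+(x-\bar x)^\top\Gamma^{-1}(x-\bar x)>n+2.$$
For $t=1/(2n(n+1))$, the matrix $(1-t)Y+t\xi\xi^\top$ lies in $\mathcal R_+$, and
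$$\frac{\det\big((1-t)\Sigma+t\hat x\hat x^\top\big)}{\det\Sigma}=(1-t)^n(1-t+th)\ge(1-nt)\big(1+(n+1)t\big)=1+\frac1{4n(n+1)}.$$
This exceeds $(1-\tau)^{-(n+1)}$, which contradicts the definition of $f^\star$.

It remains to compute such a $Y$. Linear optimization provides $Y_1$, the affine hull of $\mathcal R$, and a point in its relative interior. Mixing that point with $Y_1$, with a small rational weight, shows that $\mathcal R_+$ contains a relative ball of radius $2^{-\mathrm{poly}}$.

We run the central-cut ellipsoid method (Grötschel et al. 1988) in this affine hull, with the following exact rational cuts on the variable $Y'$.

- At an iterate outside $\mathcal R$, we use a violated inequality.
- If $\Sigma$ is not positive definite, we find $u\ne0$ with $u^\top\Sigma u\le0$ and impose $u^\top\Sigma(Y')u\ge0$.
- Otherwise, we record the iterate and impose $\mathrm{tr}(\Sigma^{-1}\Sigma(Y'))\ge n+1$. By the arithmetic–geometric mean inequality, this keeps every point that is at least as good. If the left-hand side is constant on the affine hull, the iterate is optimal.

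By concavity, the set where $f\ge(1-\tau)f^\star$ contains a translate of $\tau\mathcal R_+$. No point of this set is cut off before one of its points is recorded. The volume bound of the ellipsoid method therefore shows that, after polynomially many steps, the best recorded iterate has the required value. □

## Appendix B: Tightness: Omitted proofs

This section proves Proposition 2. We encode an assignment as a word of length $Q$ over an alphabet of size $Q$, which we view as a stochastic 0/1 matrix. The encoding is designed so that two different assignments agree in few positions, and so that this can be verified by looking at only $O(\log Q)$ bits at a time.

### B.1. The encoding

By adding variables fixed by unit clauses, we may assume that $N$ is large in terms of $r$. Set
$$f=\lceil\sqrt{\log_2N}\,\rceil,\qquad L=\lceil\log_fN\rceil,\qquad k=rL,\qquad D=rk,$$
so that $2\le f\le k$. Pad the formula in the same way to exactly $f^L$ variables $X_i$. Remove repeated clauses, and add tautologies so that every variable occurs in a clause. These operations preserve the number of satisfying assignments.

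Choose a prime $q$ with $3rD^r\le q\le6rD^r$, and put
$$Q=q^D,\qquad T=q^k=Q^{1/r},\qquad\Delta=2T^5.$$
Since $L=O(\log N/\log\log N)$ and $\log q=O(r\log\log N)$, we have $Q=N^{O(r^3)}$. We also have
$$f^L\le T,\qquad D^{2L+1}\le T. \tag{11}$$

For a list $u=(u_1,\dots,u_j)$ and $p\in\mathbb F_q$, write $u[p]=\sum_iu_ip^{i-1}$, which is zero for the empty list. If $u\in\mathbb F_q^j$ is non-zero and $j\le D$, then $u[p]=0$ for at most a fraction $\beta:=D/q\le1/(3r)$ of the values of $p$.

Place the variables at the leaves of a complete $f$-ary tree of height $L$. A *key* is an element of $\mathbb F_q^r$. For each node $B$ and each sequence $v$ of at most $k$ keys, we define a list $\mathsf y(B,v)$ of $\mathbb F_q$-linear forms in the variables.

At leaf $i$, the list is always $(X_i)$. At an internal node $B$ with children $B_1,\dots,B_f$, the list $\mathsf y(B,\emptyset)$ is empty. Given a sequence $v$ of fewer than $k$ keys and a key $\pi=(p_1,\dots,p_r)$, define for $j\in[r]$
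$$g_j=\big(\mathsf y(B_1,v)[p_j],\dots,\mathsf y(B_f,v)[p_j]\big),\qquad h_j=(g_1,\dots,g_{j-1})[p_j], \tag{12}$$
where lists are concatenated. Then set
$$\mathsf y(B,(v,\pi))=(\mathsf y(B,v),h_1,\dots,h_r).$$
Every list $\mathsf y(B,v)$ has at most $D$ entries, and so does $(g_1,\dots,g_r)$.

For each of the $Q$ sequences $v$ of exactly $k$ keys, let $\mathsf c_v=\mathsf y(\text{root},v)$. This list takes values in $\mathbb F_q^D$, a set of size $Q$.

### B.2. The polytope

A *basic view* is one of the following spaces of linear forms:

- the span of the variables of a clause;
- for $B,v,\pi$ as in (12) and a child $B'$ of $B$, the span of $\mathsf y(B,v)$, $\mathsf y(B',v)$, and $g_1,\dots,g_r$.

A view of the second kind contains $\mathsf y(B,(v,\pi))$. In particular, each $\mathsf c_v$ lies in a basic view. A *view* is the sum of two basic views.

A *local family* $\nu$ assigns to each view $W$ a probability distribution on the linear maps $W\to\mathbb F_q$, subject to two conditions. Any two distributions have the same marginal on the intersection of their views. The variables of each clause take, with probability 1, values in $\{0,1\}$ that satisfy the clause.

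The probability of an event that involves only forms from one view is thus well defined. There are polynomially many views in terms of $Q$, and each has dimension at most $6D$, hence at most $Q^6$ linear maps. Local families therefore form a polytope whose description has size polynomial in $Q$ and can be written down in polynomial time.

If this polytope is empty, then $\varphi$ is unsatisfiable, and we let $\mathcal K$ consist of the matrix with all entries $1/Q$. Otherwise, let $\mathcal K$ be its image under
$$\nu\mapsto x,\qquad x_{v,a}=\Pr\nolimits_\nu[\mathsf c_v=a].$$
All matrices in $\mathcal K$ are stochastic.

A *basic family* is a collection of distributions on the basic views only, with consistent marginals. Conditioning a local family on a positive-probability event from one basic view gives a basic family.

### B.3. Two properties of basic families

**Lemma 6.** *Let $\nu$ and $\nu'$ be basic families. Suppose that some variable $X_i$ is constant under each of them, with two different values. Then*
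$$\sum_{v,a}\Pr\nolimits_\nu[\mathsf c_v=a]\ \Pr\nolimits_{\nu'}[\mathsf c_v=a]\le T^3.$$

*Proof* For a list $U$ contained in a basic view, let $\chi(U)$ be the probability that independent samples from $\nu$ and $\nu'$ agree on $U$. This number does not depend on the view chosen, and it cannot increase when forms are added to $U$.

Suppose that $U$ and $u$ lie in a common basic view and that $u$ has at most $D$ entries. For independent uniform $p_1,\dots,p_j$,
$$\mathbb E\,\chi\big(U,u[p_1],\dots,u[p_j]\big)\le\beta^j\chi(U)+\chi(U,u). \tag{13}$$
Indeed, draw both samples in that view. If they differ on $u$, they agree on all $j$ evaluations with probability at most $\beta^j$.

Let $B^0,\dots,B^L$ be the path from leaf $i$ to the root. Let $A(l,t)$ be the average of $\chi(\mathsf y(B^l,v))$ over sequences $v$ of $t$ keys. By assumption, $A(0,t)=0$.

Fix $l<L$ and a sequence $v$ of $t<k$ keys. Put $U=\mathsf y(B^{l+1},v)$ and $u=\mathsf y(B^l,v)$, and draw the next key uniformly. Since $u[p_j]$ is an entry of $g_j$, (13) gives
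$$\mathbb E\,\chi(U,g_1,\dots,g_j)\le\beta^j\chi(U)+\chi(u).$$
Let $b_j=\mathbb E\,\chi(U,h_1,\dots,h_j)$. The lists $(U,h_1,\dots,h_j)$ and $(g_1,\dots,g_j)$ lie in a common basic view and do not depend on $p_{j+1}$. Applying (13) to them, with the single evaluation point $p_{j+1}$, yields
$$b_{j+1}\le\beta b_j+\beta^j\chi(U)+\chi(u).$$
As $b_1\le\chi(U)$ and $\beta\le1/2$, induction gives $b_j\le j\beta^{j-1}\chi(U)+2\chi(u)$.

Set $\eta=r\beta^{r-1}$, which lies in $[q^{-r},1]$. Taking $j=r$ and averaging over $v$, we obtain
$$A(l+1,t+1)\le\eta\,A(l+1,t)+2A(l,t).$$
Together with $A(0,t)=0$ and $A(l,0)\le1$, this implies $A(l,t)\le3^t\eta^{t-l}$ by induction on $t$. The sum in the statement equals $Q\,A(L,k)$, and
$$Q\,A(L,k)\le(3q^r\eta)^k\eta^{-L}=(3rD^{r-1}q)^k\eta^{-L}\le q^{2k}q^{rL}=T^3.\qquad\square$$

**Lemma 7.** *For every basic family $\nu$, every assignment $\hat X$, and every $v$,*
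$$\Pr\nolimits_\nu[\mathsf c_v\ne\mathsf c_v(\hat X)]\le T\max_i\Pr\nolimits_\nu[X_i\ne\hat X_i].$$

*Proof* Call a form *wrong* if its sampled value differs from its value at $\hat X$. If a form is a linear combination of at most $D$ forms in one basic view, it can be wrong only when one of them is wrong. By (12), each level of the tree involves two such steps. The list $\mathsf c_v$ has $D$ entries, all in one basic view. The union bound gives a factor $D^{2L+1}$, which is at most $T$ by (11). □

### B.4. Proof of Proposition 2

*Proof* A satisfying assignment $X^\star$ defines a local family of point masses, whose image $x^\star$ is a 0/1 matrix. This proves (i).

Now fix a local family with image $x$. For $\alpha\in\{0,1\}$, define
$$x^{i,\alpha}_{v,a}=\Pr[\mathsf c_v=a,\ X_i=\alpha],$$
so that $x=x^{i,0}+x^{i,1}$. Conditioning on the two values of $X_i$ and applying Lemma 6 gives
$$\langle x^{i,0},x^{i,1}\rangle\le\Pr[X_i=0]\,\Pr[X_i=1]\;T^3\le T^3/4.$$

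Call a position $(v,a)$ with $x_{v,a}>0$ *mixed* if, for some $i$, both $x^{i,0}_{v,a}$ and $x^{i,1}_{v,a}$ are at least $x_{v,a}/T$. For that $i$, we have $x_{v,a}^2\le2T\,x^{i,0}_{v,a}x^{i,1}_{v,a}$. There are at most $T$ variables by (11), so
$$\sum_{(v,a)\text{ mixed}}x_{v,a}^2\le2T\sum_i\langle x^{i,0},x^{i,1}\rangle\le T^5/2. \tag{14}$$

Next, consider a position with $x_{v,a}>0$ that is not mixed. There is a Boolean assignment $\hat X$ with
$$\Pr[X_i\ne\hat X_i\mid\mathsf c_v=a]<1/T,\qquad\forall i.$$
Since $T>3$, the variables of any clause all agree with $\hat X$ with positive conditional probability. Hence $\hat X$ satisfies $\varphi$. Lemma 7, applied to the conditioned family, gives $\Pr[\mathsf c_v\ne\mathsf c_v(\hat X)\mid\mathsf c_v=a]<1$. Therefore $a=\mathsf c_v(\hat X)$.

If $\varphi$ is unsatisfiable, every position with $x_{v,a}>0$ is thus mixed, and (14) proves (ii).

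Finally, suppose that $X^\star$ is the only satisfying assignment. Put $a_v=\mathsf c_v(X^\star)$ and $\theta_v=x_{v,a_v}$. Every position with $a\ne a_v$ and $x_{v,a}>0$ is mixed, so (14) controls these entries.

Let $\theta=\theta_{v_0}$ be the smallest of the $\theta_v$. Conditioning on $\mathsf c_v=a_v$ and applying Lemma 7, we get
$$0\le\theta_v-\theta\le\Pr[\mathsf c_v=a_v,\ \mathsf c_{v_0}\ne a_{v_0}]\le T\sum_i\Pr[\mathsf c_v=a_v,\ X_i\ne X_i^\star].$$
For each $i$ with $\Pr[X_i\ne X_i^\star]>0$, apply Lemma 6 to the family conditioned on this event and to the point mass at $X^\star$. This gives $\sum_v\Pr[\mathsf c_v=a_v,\ X_i\ne X_i^\star]\le T^3$, a bound that is trivial for the other $i$. Hence
$$\sum_v(\theta_v-\theta)^2\le\sum_v(\theta_v-\theta)\le T^5.$$
Adding (14), we obtain $\|x-\theta x^\star\|^2\le2T^5=\Delta$ with $\theta\in[0,1]$. This proves (iii). □
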